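# Semidefinite Procrustes and two related problems are complete for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh, Tütüncü and Todd gave efficient interior-point methods for quadratic semidefinite programs with Hessian $U\circledast U$, and for linear ones with a matrix upper bound. We show that three slightly larger classes, stripped of general equality constraints, already capture all of bounded semidefinite programming. They are the semidefinite Procrustes problem, projection onto the semidefinite cone in a norm with two Kronecker terms, and optimal discrimination of three quantum states.

A feasible, normalized linear SDP of order $p$ with $N$ nonzero coefficients reduces, to accuracy $\epsilon$, to one instance of any of these problems. That instance has order $(p+\sqrt N)^{1+o(1)}$, and its data are bounded by a polynomial in $p$, $N$ and $1/\epsilon$. A general convex quadratic objective, with its nonzeros counted in $N$, costs a further logarithmic factor in $p+\sqrt N$.

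We also prove two unconditional results. No formula built from arithmetic, radicals and eigenvalue decompositions of polynomial order gives the optimal values of these problems. No formula with a bounded number of matrix and Hadamard products inverts $U\circledast U+G\circledast K$.

**Keywords:** semidefinite programming, semidefinite least squares, Kronecker products, quantum state discrimination, completeness

**AMS subject classification:** 90C22, 90C25, 90C60, 65F45

## 1 Introduction

We work in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\mathrm{Tr}(X^TY)$. The general problem of interest is the bounded convex quadratic semidefinite program in $Y\in\mathcal S^p$,

$$(QSDP)\qquad v=\min\{\phi(Y):=\tfrac12Y\bullet\mathcal Q(Y)+C\bullet Y\ :\ \mathcal A(Y)=b,\ \ 0\preceq Y\preceq I\}.$$

Here $\mathcal A(Y)=(A_i\bullet Y)_{i=1}^m$ with $A_i\in\mathcal S^p$, and $\mathcal Q$ is given by a symmetric positive semidefinite matrix acting on the $p^2$ entries of $Y$. We write (SDP) for the case $\mathcal Q=0$. Throughout, we assume that:

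- the problem is feasible, and the entries of $C$, $A_i$ and $\mathcal Q$ lie in $[-1,1]$;
- $p\ge2$ is a power of two, $m\le p^2$, and the $A_i$ and $\mathcal Q$ have at most $p^2$ nonzero entries in total.

A standard-form problem with a known bound on an optimal solution can be scaled to meet the first condition. A problem of order $p_0$ with $N$ nonzeros meets the second after we append unused rows and columns, with $p\le2\max\{p_0,\sqrt N\}$.

For symmetric $G,K$, let $(G\circledast K)(X)=\frac12(GXK+KXG)$. Toh, Tütüncü and Todd [24] treated the case $\mathcal Q=U\circledast U$, and linear problems with the bound $X_1+X_2=U$, $X_1,X_2\succeq0$. In both cases the main block of the Newton system can be inverted by an eigenvalue decomposition of order $n$. Their stated long-term aim was to handle general $\mathcal Q$. They also observed that their formula fails for $U\circledast U+G\circledast K$, and that they knew of no substitute [24, Remark 5.1(a)].

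It is natural to look for tractable classes between their special cases and the general one. The three closest candidates are

$$
\begin{aligned}
(P1)\quad&\min\{\tfrac12X\bullet(G\circledast K)(X)+\widehat C\bullet X\ :\ X\succeq0\},\\
(P2)\quad&\min\{\tfrac12X\bullet(G\circledast G+K\circledast K)(X)+\widehat C\bullet X\ :\ X\succeq0\},\\
(P3)\quad&\min\{\textstyle\sum_{i=1}^3C_i\bullet X_i\ :\ X_1+X_2+X_3=U,\ \ X_1,X_2,X_3\succeq0\},
\end{aligned}
$$

where $G,K\succ0$ are diagonal and $U\succ0$. If $G=K$, or if (P3) has only two summands, one eigenvalue decomposition solves the problem. We prove that without these restrictions each problem is as hard as (QSDP), at almost the same matrix order.

To make this precise, fix $\epsilon\in(0,\frac14]$. Call $Y$ *$\epsilon$-feasible* if $-\epsilon I\preceq Y\preceq(1+\epsilon)I$ and $\|\mathcal A(Y)-b\|_2\le\epsilon$. Call a quantity *moderate* if its magnitude is at most $(p/\epsilon)^c$ for an absolute constant $c$.

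An *$\epsilon$-model* of (QSDP) is an instance of (P1), (P2) or (P3) whose objective $f$, including an additive constant, has the following properties.

- **(M1)** $\min f\le v+\epsilon$.
- **(M2)** At every feasible point with $f\le v+1$, the symmetric part $Y$ of a fixed $p\times p$ submatrix of the variable is $\epsilon$-feasible, and $\phi(Y)\le f+\epsilon$.
- **(M3)** The data are moderate, as are $G^{-1}$ and $K^{-1}$, or $U^{-1}$.

An $\epsilon$-optimal point of the model thus contains an $\epsilon$-feasible $Y$ with $\phi(Y)\le v+3\epsilon$.

Our main results, Theorems 5.1 and 6.1, state that (SDP) has an $\epsilon$-model in each of the three classes, of order

$$n\le p\exp\big(O(\sqrt{\log p})\big),\tag{1}$$

independently of $\epsilon$. Building it costs one matrix product and $O(n^2\log n)$ other operations. In (P1) and (P2), the matrices $G$ and $K$ depend only on $p$ and $\epsilon$. Theorem 7.1 covers general $\mathcal Q$, with $p$ replaced by $O(p\log(p/\epsilon))$.

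In particular, suppose one of the three problems could be solved to high accuracy by about $\sqrt n$ iterations of cost about $n^3$. Then every instance of (QSDP) could be solved in about $p^{3.5+o(1)}$ operations. With $\Theta(p^2)$ constraints, this is less than the number of entries in one Schur complement matrix.

Section 2 gives examples and reviews earlier work. Section 3 factors a sparse linear map into operators with two Kronecker terms, and Section 4 uses this to turn (SDP) into a matrix completion problem. Sections 5 and 6 construct the models, and Section 7 treats general $\mathcal Q$. Section 8 proves that certain closed formulas do not exist, including one of the kind discussed in [24].

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product. Linear maps on matrices carry the norm induced by $\|\cdot\|_F$. In Sections 4–6, each of the parameters $\theta,\lambda,\eta,\rho,\gamma,\delta,t,\mu,\Lambda$ is a positive or negative even power of $p/\epsilon$. The exponents are absolute constants, chosen in the order listed.

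## 2 Examples and existing work

Since $X\bullet(G\circledast K)(X)=\|G^{1/2}XK^{1/2}\|_F^2$, a diagonal congruence turns (P1) into

$$\min\{\|XD-B\|_F\ :\ X\succeq0\},\qquad D\succ0\text{ diagonal}.$$

This is the semidefinite Procrustes problem [1]. Gillis and Sharma [8] solve it by a gradient method whose rate depends on the condition number of $D$. Hessians $I\circledast K$ also serve as test cases for QSDP solvers [14].

Problem (P2) is, up to congruence, a weighted nearest-matrix problem with entrywise weights $1+d_id_j$. It arises when a Euclidean proximal term is added to an objective with Hessian $U\circledast U$. For a single Kronecker term, the projection has a closed form [10].

In (P3), write $U=R^TR$ and $X_i=R^TM_iR$. Let $\varrho_i$ be a common positive multiple of $\kappa I-RC_iR^T$, chosen so that $\varrho_i\succ0$ and $\sum\mathrm{Tr}\,\varrho_i=1$. The problem becomes

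$$\max\{\textstyle\sum\varrho_i\bullet M_i:\ \sum M_i=I,\ M_i\succeq0\}=\min\{\mathrm{Tr}\,S:\ S\succeq\varrho_1,\ S\succeq\varrho_2,\ S\succeq\varrho_3\}.\tag{2}$$

This is minimum-error discrimination of three quantum states [26]. For two states, Helstrom's formula [9] gives the answer. For more, one uses a general SDP solver or an iteration costing $O(n^3)$ per step [15]. Under (M3), passing to (2) rescales the objective by a moderate factor.

After scaling, each of (P1)–(P3) is itself an instance of (QSDP) of order $O(n)$ with $O(n^2)$ nonzeros. This is why we call them complete. For general SDP with $m=\Theta(p^2)$, the method of Huang et al. [11] takes about $m^\omega+m^{9/4}$ operations, where $\omega$ is the exponent of matrix multiplication. See [12, 22] for other general bounds and [23] for preconditioners for general $\mathcal Q$.

The closest results in spirit concern linear programs and linear systems. Special classes known to capture all linear programs include slim transportation problems [6] and several combinatorial relaxations [17]. Kyng and Zhang [13] showed that mild extensions of Laplacian systems capture all linear systems. We know of no earlier result of this kind for (P1)–(P3). The lack of direct solvers for sums of three Kronecker products is discussed in [25].

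Several of our tools are borrowed. The use of progression-free sets to isolate independent products inside a matrix product goes back to [18, 4]. Factoring sparse matrices through switching networks appears in [5]. Section 8 uses a Galois argument in the style of Bajaj [2] and the dimension count of Shoup and Smolensky [21].

## 3 Factorization of a sparse linear map

A *two-term operator* is a map $X\mapsto AXB^T+A'XB'^T$, with possibly rectangular coefficients. Let $p=2^\ell$, and label the positions of a $p\times p$ matrix by $2\ell$-bit integers. Flipping a given bit permutes either the rows or the columns. If $\pi$ is such a flip, and $H,H'$ have entries in $[-1,1]$, we call

$$X\mapsto H\circ X+H'\circ\pi(X)$$

a *stage*. The adjoint of a stage is a stage.

We need two classical facts.

- (Behrend [3].) There are distinct integers $s_0,\dots,s_{p-1}$ in $[0,R)$, with $R\le p\exp(O(\sqrt{\log p}))$, such that $s_h+s_j=2s_i$ implies $h=j=i$. They can be found in $R^{1+o(1)}$ steps.
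- (Beneš; see [7].) Every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each of which changes at most one specified bit. The factors can be found in $O(d2^d)$ steps.

Put $q=2R+p$.

**Lemma 3.1** *Every stage is a product of $2\ell+5$ two-term operators whose coefficients have at most $2q$ rows and columns and spectral norm at most $p$. Every product of consecutive factors has norm at most $2p$.*

**Proof.** Number rows and columns from zero. Let $\Sigma$ be the cyclic shift $e_i\mapsto e_{i+1}$ on $\mathbb R^q$, and let $\mathcal R$ act on $\mathbb R^{q\times p}$ by applying $\Sigma^k$ to column $k$. Then $\mathcal R$ is the product of the $\ell$ orthogonal two-term operators

$$X\mapsto X(I-E_j)+\Sigma^{2^j}XE_j,$$

where the diagonal projector $E_j$ selects the columns whose index has bit $j$ equal to one. The inverse of $\mathcal R$ factors in the same way.

Define $M_1,M_2\in\mathbb R^{q\times p}$ by $M_1e_i=e_{s_i}$ and $M_2e_i=e_{2s_i}$. Let $\widehat H\in\mathbb R^{q\times q}$ have $H_{ik}$ in position $(2s_i+k,\ s_i+k)$ and zeros elsewhere. These positions are distinct, and $\|\widehat H\|_2\le\|H\|_F\le p$. We claim that

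$$H\circ X=M_2^T\,\mathcal R^{-1}\big(\widehat H\,\mathcal R(M_1X)\big).\tag{3}$$

Entry $(i,k)$ of the right side is $\sum_j\widehat H_{2s_i+k,\,s_j+k}X_{jk}$. A term can be nonzero only if the difference $2s_i-s_j$ of the two indices equals some $s_h$. This forces $j=i$, which proves (3).

Formula (3) has $2\ell+3$ factors, and their right coefficients do not depend on $H$. So we may stack $X$ on top of $\pi(X)$, apply (3) to both halves using block diagonal left coefficients, and add the halves. Three of the resulting factors have norms at most $\sqrt2$, $p$ and $\sqrt2$. All the others have norm at most one. □

From now on we arrange $b$ and $(A_i\bullet Y)_i$ in $p\times p$ arrays, filled out with zeros. Thus $\mathcal A$ is an operator on $\mathbb R^{p\times p}$, and $\mathcal A(Y)$ depends only on the symmetric part of $Y$.

**Lemma 3.2** *We have $\mathcal A=\mathcal T_L\cdots\mathcal T_1$, where $L=O(\log^2p)$ depends only on $p$ and the $\mathcal T_j$ are two-term operators with coefficients as in Lemma 3.1. Every product of consecutive factors has norm at most $4p^4$.*

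**Proof.** For a map $h$ from the set of $p^2$ positions to itself, let $(\mathcal G_hx)_e=x_{h(e)}$. Then $\|\mathcal G_h\|\le p$, and these operators are closed under products. List the nonzeros of $\mathcal A$, adding zero entries to reach $p^2$ items. If item $e$ has row $g(e)$, column $h(e)$ and value $a_e$, then

$$\mathcal A=\mathcal G_g^T\,\mathrm{Diag}(a)\,\mathcal G_h .$$

The middle factor is a stage. We show that every $\mathcal G_h$ is a product of $10\ell-2$ stages that are themselves of the form $\mathcal G_{h'}$.

By sorting, $h$ is the composition of a permutation, a nondecreasing map $h_0$ with increments $0$ or $1$, and another permutation. Beneš's theorem handles the two permutations.

For $h_0$, let $\alpha_j(e)$ take its $j$ leading bits from $e$ and its other bits from $h_0(e)$. Suppose $\alpha_j(e)=\alpha_j(e')$. Then $h_0(e)-h_0(e')$ is divisible by $2^{2\ell-j}$, and its absolute value is at most $|e-e'|<2^{2\ell-j}$. Hence $h_0(e)=h_0(e')$.

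In stage $j$, for each position in the range of $\alpha_j$, choose a preimage $e$ and copy from position $\alpha_{j-1}(e)$. The two positions differ at most in the $j$th leading bit. Leave all other positions unchanged. By induction, position $\alpha_j(e)$ holds $x_{h_0(e)}$ after $j$ stages, for every $e$. So $2\ell$ stages give $\mathcal G_{h_0}$.

Now apply Lemma 3.1 to every stage. A product of consecutive whole stages has norm at most $p^2$. A product of consecutive factors includes at most two partial stages as well. □

## 4 Reduction to matrix completion

In Sections 4–6 we take $\mathcal Q=0$, and $Y^*$ denotes an optimal solution of (SDP). Smaller matrices are identified with their extensions by trailing zeros.

Write $\mathcal T_j(X)=A^{(j)}XB^{(j)T}+A'^{(j)}XB'^{(j)T}$, with all coefficients extended to order $2q$. Put $n_0=2q(L+1)$, and partition matrices of order $n_0$ into blocks indexed by $0,\dots,L$. Let $A$ have $A^{(j)}$ in block $(j,j-1)$ and zeros elsewhere. Define $B,A',B'$ likewise.

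Let $\Pi$ and $\Pi'$ project onto the first $p$ coordinates of blocks $0$ and $L$, respectively. Let $\hat b$ contain $b$ in the rows and columns selected by $\Pi'$. For $Z_1,\dots,Z_4\in\mathbb R^{n_0\times n_0}$, set

$$
\begin{aligned}
R_1&=\theta(Z_2-AZ_3B^T-A'Z_4B'^T-\Pi Z_1\Pi),&R_4&=\theta(\Pi'Z_2\Pi'-\hat b),\\
R_2&=\theta(Z_3-Z_2),&R_5&=\Pi Z_1\Pi,\\
R_3&=\theta(Z_4-Z_2),&R_6&=\Pi-\Pi Z_1\Pi .
\end{aligned}\tag{4}
$$

No unknown occurs twice in one expression, so we can write $R_i=\sum_{a\le4}P_{ia}Z_aQ_{ia}^T-F_i$.

Number the 30 ordered pairs $(i,j)$ with $i\ne j$ by $a=5,\dots,34$. For such an $a$, put $P_{ia}=Q_{ja}=I$, and let the other blocks in column $a$ of $P$ and $Q$ be zero. This defines $P,Q\in\mathbb R^{6n_0\times\nu}$, where $\nu=34n_0$. Let $F=\mathrm{Diag}(F_1,\dots,F_6)$.

Let $\mathcal D$ be the space of block diagonal matrices $Z=\mathrm{Diag}(Z_1,\dots,Z_{34})$. For $Z\in\mathcal D$, the matrix

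$$\Phi(Z)=PZQ^T-F$$

has diagonal blocks $R_1,\dots,R_6$. Its off-diagonal blocks can be given any values by choosing $Z_5,\dots,Z_{34}$.

Let $Y(Z)$ be the symmetric part of the leading $p\times p$ submatrix of $Z$. Let $e(Z)$ be the largest distance from an eigenvalue of $Y(Z)$ to $[0,1]$.

**Lemma 4.1** *For a suitable moderate $\theta$, the following hold.*

*(a) Some $Z^*\in\mathcal D$ of moderate norm has $Y(Z^*)=Y^*$ and $\Phi(Z^*)=\mathrm{Diag}(0,0,0,0,Y^*,\Pi-Y^*)$.*

*(b) If $Z\in\mathcal D$ and $\|\Phi(Z)\|_2\le p+1$, then $\|\mathcal A(Y(Z))-b\|_F\le\epsilon$.*

*(c) If $Z\in\mathcal D$, then $e(Z)\le\max\{0,\|\Phi(Z)\|_2-1\}$ and $2e(Z)\le\|\Phi(Z)\|_*-p$.*

**Proof.** (a) Put $V_0=Y^*$ and $V_j=\mathcal T_j(V_{j-1})$. Take $Z_1=Y^*$ and $Z_2=Z_3=Z_4=\mathrm{Diag}(V_0,\dots,V_L)$, and choose the other blocks to cancel the off-diagonal part of $\Phi$. The norms are moderate by Lemma 3.2.

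(b) Each of $R_1/\theta,\dots,R_4/\theta$ has Frobenius norm at most $\xi=(p+1)\sqrt{n_0}/\theta$. Therefore

$$Z_2=AZ_2B^T+A'Z_2B'^T+\Pi Z_1\Pi+\Xi,\qquad\|\Xi\|_F\le(1+2p^2)\xi .$$

Let $Y'$ be the leading $p\times p$ submatrix of $Z_1$. The diagonal blocks $V_j$ of $Z_2$ satisfy $V_0=Y'+\Xi_{00}$ and $V_j=\mathcal T_j(V_{j-1})+\Xi_{jj}$. By Lemma 3.2,

$$\|V_L-\mathcal A(Y')\|_F\le4p^4(L+1)(1+2p^2)\xi .$$

The bound on $R_4$ places the leading submatrix of $V_L$ within $\xi$ of $b$. Since $\mathcal A(Y')=\mathcal A(Y(Z))$, a moderate $\theta$ suffices.

(c) Neither norm increases when we discard off-diagonal blocks, discard diagonal blocks, or symmetrize. So each norm of $\Phi(Z)$ is at least that of $\mathrm{Diag}(Y(Z),I-Y(Z))$. If a real $y$ has distance $e$ from $[0,1]$, then $|y|+|1-y|=1+2e$. If $e>0$, then also $\max\{|y|,|1-y|\}=1+e$. □

The two norms in part (c) lead to two completion problems. Let

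$$\mathcal V_1=\left\{\begin{bmatrix}S&Z\\Z^T&T\end{bmatrix}\in\mathcal S^{2\nu}:\ S,Z,T\in\mathcal D\right\},$$

and let $\mathcal V_0$ be the subspace on which $S=T=0$. For $\Delta\in\mathcal V_\sigma$, write $Y(\Delta)=Y(Z)$.

**Proposition 4.1** *For $\sigma=0,1$ there are $X_0\in\mathcal S^{2\nu}$, an affine function $g$ on $\mathcal V_\sigma$, and $\gamma\in(0,1]$, with $X_0$, $1/\gamma$ and the coefficients of $g$ moderate, such that:*

*(a) Some $\Delta^*\in\mathcal V_\sigma$ of moderate norm satisfies $X_0+\Delta^*\succeq0$ and $g(\Delta^*)=v$.*

*(b) If $\Delta\in\mathcal V_\sigma$, $X_0+\Delta\succeq-\gamma I$ and $g(\Delta)\le v+1$, then $Y(\Delta)$ is $\epsilon$-feasible and $C\bullet Y(\Delta)\le g(\Delta)+\epsilon$.*

*For $\sigma=0$ we have $g(\Delta)=C\bullet Y(\Delta)$.*

**Proof.** Let $\widehat P=\mathrm{Diag}(P,Q)$, and define

$$\widehat F=\begin{bmatrix}(1-\sigma)I&-F\\-F^T&(1-\sigma)I\end{bmatrix},\qquad\Psi(\Delta)=\widehat P\Delta\widehat P^T+\widehat F,$$

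$$g(\Delta)=C\bullet Y(\Delta)+\sigma\lambda\big(\tfrac12\mathrm{Tr}\,\Psi(\Delta)-p\big).$$

The upper right block of $\Psi(\Delta)$ is $\Phi(Z)$. Choose $\lambda\ge4p^2/\epsilon$, and then $\eta>0$ with $12n_0\lambda\eta\le\epsilon$.

Six of the block columns $a\ge5$ of $P$ form an identity matrix. Let $J_P$ select them, so that $PJ_P=I$, and define $J_Q$ in the same way. Put $J=\mathrm{Diag}(J_P,J_Q)$, $\Omega=I-J\widehat P$, and

$$X_0=J(\widehat F+\eta I)J^T+\rho\,\Omega\Omega^T.\tag{5}$$

(a) For $\sigma=0$, take $Z=Z^*$. Then $\Psi(\Delta^*)\succeq0$ because $\|\Phi(Z^*)\|_2\le1$.

For $\sigma=1$, take also $S=J_P\Phi(Z^*)J_P^T$ and $T=J_Q\Phi(Z^*)J_Q^T$, both of which lie in $\mathcal D$. All four blocks of $\Psi(\Delta^*)$ then equal $\Phi(Z^*)\succeq0$, which has trace $p$. So in both cases $\Psi(\Delta^*)\succeq0$ and $g(\Delta^*)=v$.

Let $\beta$ be a moderate bound on $\|\Delta^*\|_2$. Any vector $x$ equals $\widehat P^Tu+w$, with $u=J^Tx$ and $w=\Omega^Tx$. Hence

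$$x^T(X_0+\Delta^*)x\ge u^T\Psi(\Delta^*)u+\eta\|u\|_2^2-2\beta\|\widehat P\|_2\|u\|_2\|w\|_2+(\rho-\beta)\|w\|_2^2 .$$

This is nonnegative once $\rho\ge\beta+\beta^2\|\widehat P\|_2^2/\eta$.

(b) Choose $\gamma\le\eta/\|\widehat P\|_2^2$. Since $\widehat PJ=I$ and $\widehat P\Omega=0$, we have $\widehat P(X_0+\Delta)\widehat P^T=\Psi(\Delta)+\eta I$. Thus $\Psi(\Delta)+2\eta I\succeq0$.

For $\sigma=0$, this says $\|\Phi(Z)\|_2\le1+2\eta\le1+\epsilon$, and Lemma 4.1 gives the result.

For $\sigma=1$, recall that the nuclear norm of the off-diagonal block of a positive semidefinite $2\times2$ block matrix is at most half its trace. Let $r=\|\Phi(Z)\|_*-p$, so that $r\ge2e(Z)\ge0$. We obtain

$$g(\Delta)\ge C\bullet Y(Z)+\lambda r-12n_0\lambda\eta\ge C\bullet Y(Z)+\lambda r-\epsilon .$$

This proves the bound on the objective. Moreover, $|C\bullet Y(Z)|\le p^2(1+r)$ and $v\le p^2$. So $(\lambda-p^2)r\le2p^2+2$, and hence $r\le\epsilon$. Now $\|\Phi(Z)\|_2\le p+\epsilon$, and Lemma 4.1 shows that $Y(Z)$ is $\epsilon$-feasible. □

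**Remark 4.1** *(a) Constructing $X_0$ and $g$ does not require $Y^*$. It takes $O(\nu^2\log\nu)$ operations apart from the product $\Omega\Omega^T$.*

*(b) The upper right block of $X_0$ is $-J_PFJ_Q^T$, whose leading $p\times p$ submatrix is zero.*

## 5 Quadratic SDP without equality constraints

It remains to enforce $\Delta\in\mathcal V_\sigma$. We do so with the matrix

$$D=\mathrm{Diag}(tI,t^2I,\dots,t^{34}I)\in\mathcal D .\tag{6}$$

Its condition number is moderate because the number of blocks is a constant.

**Theorem 5.1** *Under the assumptions of Section 1, (SDP) has $\epsilon$-models of the forms (P1) and (P2), whose order $n$ satisfies (1). Each can be built with one matrix product of order $n$ and $O(n^2\log n)$ other operations. The matrices $G$ and $K$ depend only on $p$ and $\epsilon$.*

**Proof.** Let $\Gamma_1=\mathrm{Diag}(D,D)$ and $\Gamma_0=\mathrm{Diag}(D,D^{-1})$, and put

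$$\mathcal W_1=2\,\Gamma_1\circledast\Gamma_1^{-1},\qquad\mathcal W_0=\Gamma_0\circledast\Gamma_0+\Gamma_0^{-1}\circledast\Gamma_0^{-1}.$$

The operator $\mathcal W_\sigma$ multiplies each entry by $t^k+t^{-k}$ for some integer $k$. In block $(a,b)$ of $Z$ we have $k=a-b$. In block $(a,b)$ of $S$ or $T$ we have $k=a-b$ if $\sigma=1$, and $k=a+b$ if $\sigma=0$. So the multiplier equals $2$ at the positions belonging to $\mathcal V_\sigma$, and it is at least $t$ at all others.

Given $X\in\mathcal S^{2\nu}$, write $X-X_0=\Delta+\Delta^\perp$, with $\Delta\in\mathcal V_\sigma$ and $\Delta^\perp\perp\mathcal V_\sigma$. Define

$$f(X)=g(\Delta)+\tfrac\delta2(X-X_0)\bullet\mathcal W_\sigma(X-X_0).$$

Minimizing $f$ over $X\succeq0$ is an instance of (P1) if $\sigma=1$, and of (P2) if $\sigma=0$.

We have $f(X_0+\Delta^*)=v+\delta\|\Delta^*\|_F^2$. This gives (M1) for a suitable $\delta$.

Suppose $X\succeq0$ and $f(X)\le v+1$. The function $g(\Delta)+\delta\|\Delta\|_F^2$ has a moderate lower bound $-\beta$ that does not depend on $t$. Therefore

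$$\tfrac12\delta t\,\|\Delta^\perp\|_F^2\le v+1+\beta .$$

A moderate $t$ thus ensures $\|\Delta^\perp\|_F\le\gamma$. Then $X_0+\Delta\succeq-\gamma I$ and $g(\Delta)\le f(X)$. Proposition 4.1(b) and Remark 4.1(b) give (M2). Property (M3) and the operation count follow from the construction. □

## 6 Linear SDP with three summands

In (P3), one summand will carry the constraint $X_0+\Delta\succeq0$. The other two will penalize the parts of $Z$ below and above the block diagonal.

**Theorem 6.1** *Under the assumptions of Section 1, (SDP) has an $\epsilon$-model of the form (P3), whose order $n$ satisfies (1). It can be built with one matrix product of order at most $n$ and $O(n^2\log n)$ other operations.*

**Proof.** Use Proposition 4.1 with $\sigma=0$. For any $Z\in\mathbb R^{\nu\times\nu}$, let $\Delta(Z)=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}$, so that $\Delta^*=\Delta(Z^*)$. Define $3\nu\times2\nu$ matrices

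$$J_1=\begin{bmatrix}I&0\\0&I\\0&0\end{bmatrix},\qquad J_2=\begin{bmatrix}I&0\\0&0\\0&I\end{bmatrix},\qquad J_3=\begin{bmatrix}I&0\\0&-I\\0&-I\end{bmatrix}.$$

For symmetric matrices $V_i=\begin{bmatrix}W_i&H_i\\H_i^T&T_i\end{bmatrix}$ we have

$$\sum_{i=1}^3J_iV_iJ_i^T=\begin{bmatrix}W_1+W_2+W_3&H_1-H_3&H_2-H_3\\ \ast&T_1+T_3&T_3\\ \ast&\ast&T_2+T_3\end{bmatrix}.\tag{7}$$

*The instance.* Let $D_1=D$ and $D_2=D^{-1}$, with $D$ as in (6). Put

$$V_i^0=\mathrm{Diag}(\tfrac\gamma4I,\ \mu D_i)\quad(i=1,2),\qquad V_3^0=X_0,\qquad U=\sum_iJ_iV_i^0J_i^T.$$

Choose $\mu$ so that $\mu D_i\succeq(\gamma+8\|Z^*\|_2^2/\gamma)I$. Then $V_i^0+\Delta^*\succeq\frac\gamma8I$ for $i=1,2$, and $V_3^0+\Delta^*\succeq0$. By (7), adding $\Delta^*$ to all three $V_i^0$ leaves $U$ unchanged. Since $J_1J_1^T+J_2J_2^T\succeq I$, it follows that $U\succeq\frac\gamma8I$.

Let $J_i^+=(J_i^TJ_i)^{-1}J_i^T$ and $\Pi_i=J_iJ_i^+$. Given $X_1,X_2,X_3$, define $V_i=J_i^+X_i(J_i^+)^T$, with blocks named as above. The objective is the linear function

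$$f=C\bullet Y(H_1)+\delta\mu\,(D_1\bullet W_1+D_2\bullet W_2)+\Lambda\sum_i(I-\Pi_i)\bullet X_i .\tag{8}$$

All terms after the first are nonnegative on the feasible set.

*Property (M1).* For $i=1,2$, take $H_i=Z^*$, $T_i=\mu D_i$ and $W_i=Z^*(\mu D_i)^{-1}Z^{*T}\preceq\frac\gamma8I$. Take

$$V_3=X_0+\Delta^*+\mathrm{Diag}(\tfrac\gamma2I-W_1-W_2,\ 0).$$

All three $V_i$ are positive semidefinite, and by (7) the matrices $X_i=J_iV_iJ_i^T$ sum to $U$. Because $Z^*$ commutes with $D$, their objective value is $v+2\delta\|Z^*\|_F^2$. This is at most $v+\epsilon$ for a suitable $\delta$.

*Property (M2).* Consider a feasible point with $f\le v+1$. Since $0\preceq X_i\preceq U$, the first term of (8) is at least $-p^2\|U\|_2$. Hence

$$(I-\Pi_i)\bullet X_i\le(v+1+p^2\|U\|_2)/\Lambda .$$

Also, $J_iV_iJ_i^T=\Pi_iX_i\Pi_i$, and

$$\|X_i-\Pi_iX_i\Pi_i\|_2\le2\|(I-\Pi_i)X_i\|_2\le2\|U\|_2^{1/2}\big((I-\Pi_i)\bullet X_i\big)^{1/2}.$$

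So a moderate $\Lambda$ ensures that

$$\Big\|\sum_iJ_i(V_i-V_i^0)J_i^T\Big\|_2\le\xi:=\frac{\gamma}{16\nu}.$$

Apply (7) to the differences $V_i-V_i^0$, and use $W_1,W_2\succeq0$. This yields

$$\|H_1-H_2\|_2\le2\xi,\qquad T_i\preceq\mu D_i+2\xi I\preceq2\mu D_i\quad(i=1,2),$$

$$0\preceq V_3\preceq X_0+\Delta(H_1)+(\tfrac\gamma2+2\xi)I.\tag{9}$$

The smallest eigenvalue of $\Delta(H_1)$ is $-\|H_1\|_2$, so (9) gives $\|H_1\|_2\le\|X_0\|_2+1$. By (8), we then have $\delta\mu D_i\bullet W_i\le\beta$ for a moderate $\beta$ that does not depend on $t$, $\mu$ or $\Lambda$.

Taking Schur complements gives $W_i\succeq H_i(2\mu D_i)^{-1}H_i^T$ for $i=1,2$. Therefore

$$\sum_{a,b}t^{a-b}\|(H_1)_{ab}\|_F^2\le\frac{2\beta}\delta,\qquad\sum_{a,b}t^{b-a}\|(H_2)_{ab}\|_F^2\le\frac{2\beta}\delta .$$

Choose $t$ with $2\beta/(\delta t)\le(\gamma/16)^2$. The strictly lower block part of $H_1$ and the strictly upper block part of $H_2$ then have Frobenius norm at most $\gamma/16$. Moreover, $\|H_1-H_2\|_F\le\gamma/8$.

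The block diagonal part $Z\in\mathcal D$ of $H_1$ therefore satisfies $\|H_1-Z\|_F\le\gamma/4$. By (9), $X_0+\Delta(Z)\succeq-\gamma I$. Finally, $g(\Delta(Z))=C\bullet Y(H_1)\le f$. Since $H_1$ is a submatrix of $X_1$, Proposition 4.1(b) gives (M2).

Property (M3) follows from the construction and the bound $U\succeq\frac\gamma8I$. □

## 7 General $\mathcal Q$

The usual conversion of a quadratic objective uses a Cholesky factor of $\mathcal Q$, which may have about $p^4$ entries even when $\mathcal Q$ is sparse. A standard trapezoidal quadrature avoids this.

**Theorem 7.1** *Under the assumptions of Section 1, (QSDP) has an $\epsilon$-model in each of the classes (P1)–(P3). Its order and cost are as in Theorems 5.1 and 6.1, with $p$ replaced by $O(p\log(p/\epsilon))$.*

**Proof.** Let $\zeta$ be small, with $1/\zeta$ moderate. Put $h=1/\log(1/\zeta)$ and $z_j=e^{jh}$. Keep the $k=O(\log^2(1/\zeta))$ nodes $z_j$ lying in $[\zeta,1/\zeta]$, and set

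$$r(x)=h\sum_j\frac{z_jx^2}{(x+z_j)^2}.$$

For $x>0$, the sum over all integers $j$ equals $xh\sum_j\chi(jh-\log x)$, where $\chi(u)=e^u/(1+e^u)^2$. The Fourier transform of $\chi$ is $\pi w/\sinh(\pi w)$. By Poisson summation, the full sum is $x(1+O(\zeta))$. The omitted terms contribute $O((1+x^2)\zeta)$. Since $\|\mathcal Q\|\le p^2$, we get $\|r(\mathcal Q)-\mathcal Q\|=O(p^4\zeta)$.

Introduce $p\times p$ matrices $B_j$ through the sparse equations

$$(\mathcal Q+z_j\mathcal I)(B_j)=\sqrt{hz_j}\;\mathcal Q(Y).\tag{10}$$

Then $\sum_j\|B_j\|_F^2=Y\bullet r(\mathcal Q)(Y)$. Place the $B_j$ as blocks of a square matrix $B$ of order $p\lceil\sqrt k\rceil$.

Consider the linear SDP in a variable $0\preceq\widetilde Y\preceq I$ with the two diagonal blocks

$$Y\qquad\text{and}\qquad\kappa^{-1}\begin{bmatrix}S&B\\B^T&T\end{bmatrix}.$$

Its constraints are $\mathcal A(Y)=b$, $S=I$ and (10), each scaled to have coefficients in $[-1,1]$. Its objective is $\kappa^{-1}(C\bullet Y+\frac12\mathrm{Tr}\,T)$. It has order $O(p\sqrt k)$ and $O(kp^2)$ nonzeros.

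Choose a moderate $\kappa\ge2$ so that every feasible $Y$ extends to a feasible $\widetilde Y$, with the unused blocks of $B$ zero and $T=B^TB$. For small enough $\zeta$, the optimal value $\tilde v$ satisfies $|\kappa\tilde v-v|\le\epsilon/2$.

Now let $\widetilde Y$ be $\epsilon'$-feasible. Since $\|(\mathcal Q+z_j\mathcal I)^{-1}\|\le1/\zeta$, each $B_j$ is within a moderate multiple of $\epsilon'$ of the solution of (10). A Schur complement shows that $\mathrm{Tr}\,T\ge\|B\|_F^2$ up to an error of the same kind. Thus

$$\phi(Y)\le C\bullet Y+\tfrac12\mathrm{Tr}\,T+\epsilon/2$$

for suitable $\zeta$ and $\epsilon'$, with $1/\epsilon'$ moderate and $\kappa\epsilon'\le\epsilon/2$. Take an $\epsilon'$-model of the linear SDP and multiply its objective by $\kappa$. The result satisfies (M1)–(M3). □

**Corollary 7.1** *Let $\alpha\ge\omega$. Suppose that for one of (P1)–(P3), a feasible $\epsilon$-optimal point can be computed in $n^\alpha\log^{O(1)}(n\beta/\epsilon)$ arithmetic operations, where $\beta$ bounds the data and the inverses in (M3). Then, under the assumptions of Section 1, an $\epsilon$-feasible $Y$ with $\phi(Y)\le v+3\epsilon$ can be computed in $p^{\alpha+o(1)}\log^{O(1)}(1/\epsilon)$ operations.*

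**Proof.** Solve the model from Theorem 7.1 and read off $Y$. □

## 8 Nonexistence of semi-analytical formulas

### 8.1 The optimal value

Call a number *$d$-elementary* if it lies in a field obtained from $\mathbb Q$ by finitely many extensions, each adjoining a radical or a root of a polynomial of degree less than $d$. This covers everything computed from rational data by arithmetic, radicals, and eigenvalue or singular value decompositions of order less than $d$. The number of steps is unrestricted.

With $G=K$, or with two summands in (P3), the optimal value of a rational instance is $(n+1)$-elementary.

**Theorem 8.1** *There is a constant $c$ such that, for all large $n$, each of (P1)–(P3) has a rational instance of order $n$ whose optimal value is not $d$-elementary for any $d\le2^{\,n\exp(-c\sqrt{\log n})}$.*

**Proof.** Let $d=2^k$ with $k\ge3$. Maximize $x_0$ subject to

$$\begin{bmatrix}1&x_j\\x_j&x_{j+1}\end{bmatrix}\succeq0\quad(0\le j<k),\qquad x_k=x_0+1 .$$

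The constraints imply $x_0^d\le x_0+1$. The optimum is therefore the root $\alpha\in(1,2)$ of $x^d-x-1$, attained at $x_j=\alpha^{2^j}<3$. Dividing the blocks by $4$ gives a rational instance of (SDP) with $p=O(k)$ and $v=-\alpha/4$. The Galois group of $x^d-x-1$ over $\mathbb Q$ is the symmetric group $\mathfrak S_d$ [16].

Apply Theorem 5.1 or 6.1 with $\epsilon=1/z$. By our choice of parameters, the data of the model lie in $\mathbb Q(z)$. Its optimal value $\psi(z)$ is thus a semialgebraic function defined over $\mathbb Q$. By (M1), (M2) and compactness, $\psi(z)\to v$ as $z\to\infty$.

For large $z$, $\psi(z)$ is a root of a fixed irreducible polynomial $h(z,x)\in\mathbb Q[z,x]$. Let $\mathfrak G$ be the Galois group of its splitting field over $\mathbb Q(z)$.

Taking limits at infinity defines a place of $\mathbb Q(z,\psi)$, which we extend to the splitting field. The residue field is a Galois extension of $\mathbb Q$, and its group is a quotient of the decomposition subgroup of $\mathfrak G$ [19, Ch. I, §7]. This residue field contains $v$. Hence the alternating group $\mathfrak A_d$ is a subquotient of $\mathfrak G$.

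By Hilbert's irreducibility theorem [20], there are arbitrarily large integers $z_0$ for which $h(z_0,x)$ is irreducible with Galois group $\mathfrak G$. Fix one.

Suppose $\psi(z_0)$ were $d$-elementary. The Galois group of the normal closure of its tower has a subnormal series whose factors are abelian or subgroups of $\mathfrak S_{d-1}$. The nonabelian simple group $\mathfrak A_d$ would be a subquotient of one of these factors. This is impossible, since $d!/2>(d-1)!$.

By (1), we can take $k\ge n\exp(-c\sqrt{\log n})$ with a model of order at most $n$. Extending $G,K,U$ by identity blocks and the costs by zeros gives order exactly $n$ and the same value. □

The passage from (P3) to (2) uses only arithmetic and square roots. So the success probability for three quantum states has no formula of the kind that Helstrom's gives for two.

### 8.2 The Newton operator

A *formula of size $s$* is a straight-line program on $n\times n$ matrices that starts from the input matrix. It may use any number of additions, subtractions and transpositions. It may use at most $s$ multiplications by constant matrices, each from the left, from the right, or entrywise. The constants may depend in any way on the operator being inverted. The inverse in [24, Lemma 5.1] is a formula of size five.

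**Theorem 8.2** *There is $c>0$ such that, for all large $n$ and almost all positive definite $U,G,K\in\mathcal S^n$, every formula for $(U\circledast U+G\circledast K)^{-1}$ has size at least $c\sqrt{\log n}$. The same holds for $(U\circledast U+G\circledast G+K\circledast K)^{-1}$.*

**Proof.** Let $p=2^\ell$ be the largest power of two with $2\nu\le n$. Then $\log(n/p)=O(\sqrt{\log p})$. As before, identity blocks fill the extra dimensions.

Let $\mathcal M$ be a product of $2\ell$ stages, one for each bit. Factor it by Lemma 3.1, adding identity factors to reach length $L$, and use it in place of $\mathcal A$ in (4). Take $\theta=1$, replace $R_4$ and $R_6$ by zero, and replace $R_5$ by $\Pi Z_1\Pi-V$, where $V\in\mathbb R^{p\times p}$.

As in Lemma 4.1, the equation $PZQ^T=F$ has a solution $Z^*\in\mathcal D$. Every solution in $\mathcal D$ contains $\mathcal M(V)$ in a fixed position.

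Put $U=\mathrm{Diag}(P^TP,Q^TQ)$ and $\mathcal H=U\circledast U+\delta\mathcal W_\sigma$. The upper right block of $\mathcal H^{-1}(\Delta(P^TFQ))$ minimizes

$$\|PZQ^T-F\|_F^2+\delta\sum_{a,b}(t^{a-b}+t^{b-a})\|Z_{ab}\|_F^2$$

over all $Z\in\mathbb R^{\nu\times\nu}$. The minimum is at most $2\delta\|Z^*\|_F^2$. As $\delta\to0$ and $t\to\infty$, the minimizers therefore stay bounded, and their limit points are solutions in $\mathcal D$.

The map $V\mapsto P^TFQ$ involves only the fifth block rows of $P$ and $Q$, so it does not depend on $\mathcal M$. Thus there are fixed linear maps $\mathcal E,\mathcal E'$ such that every $\mathcal M$ is a limit of operators $\mathcal E'\mathcal H^{-1}\mathcal E$.

Regard the coefficients of the stages as variables. There is exactly one path from each input position to each output position, so each entry of $\mathcal M$ is a monomial. In each stage, set each of the $p^2/2$ pairs of positions either to pass straight or to swap. There are $2^{\ell p^2}=p^{p^2}$ settings.

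A setting determines a permutation $\tau$, and $\prod_e\mathcal M_{\tau(e),e}$ is the product of the coefficients that the setting uses. Different settings give different monomials. These $p^{p^2}$ products are therefore linearly independent functions of $\mathcal M$.

Now fix the shape of a formula of size $s$, and let $\mathcal F$ be the operator it computes. The corresponding products of entries of $\mathcal E'\mathcal F\mathcal E$ are polynomials of degree at most $sp^2$ in $sn^2$ constants. They lie in a space of dimension

$$\binom{sn^2+sp^2}{sp^2}\le(2en^2/p^2)^{sp^2}.$$

If $s<c\sqrt{\log n}$ with $c$ small, this is less than $p^{p^2}$. Some nontrivial linear combination $h$ of the products then vanishes on $\mathcal E'\mathcal F\mathcal E$ for every formula of this shape.

But $h$ does not vanish on every $\mathcal M$. Hence $h(\mathcal E'\mathcal H^{-1}\mathcal E)$ is a nonzero rational function of $(U,G,K)$, and this shape can compute $\mathcal H^{-1}$ only on a null set of triples. There are countably many shapes. □

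## 9 Conclusions and future research

Passing from $U\circledast U$ to $G\circledast K$, from one Kronecker term to two, or from two summands to three turns a problem solved by one eigenvalue decomposition into one that captures bounded semidefinite programming. A high-accuracy method for any of these extensions, with polylogarithmic dependence on conditioning, would therefore solve the general sparse problem at essentially the same cost.

Our reductions are approximate, and their condition numbers are polynomials of high degree. They say nothing against fast methods for well-conditioned instances. Scalar inequalities count toward the order $p$. Three questions remain open here: whether exact reductions exist, how small the condition numbers can be made, and whether the factor $\exp(O(\sqrt{\log p}))$ in (1) can be made polylogarithmic.
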